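# Meek Separators from Few Experiments: A Triple-Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Meek separator is a set of interventions after which every chain component of the essential graph is small. Shiragur, Zhang and Uhler introduced this notion and showed how to halve the components with single-vertex interventions. We ask how small the components can be made with $m$ experiments, when an experiment may target any set of vertices.

We show that $\log\log\log n\pm O(1)$ adaptive experiments are necessary and sufficient to break every essential graph on $n$ vertices into components of size $O(\log n)$. This is exponentially fewer than the $\Theta(\log\log n)$ needed to learn the whole graph. For fixed $m$, the optimal component size is $n^{2^{-\Theta(2^m)}}$. If the experiments are chosen in advance, it is $n^{2/(2^{m+1}-1)}$ up to a logarithmic factor. For a single experiment it is $\Theta(n^{2/3})$. Our algorithms run in polynomial time, and our lower bounds hold for randomized algorithms.

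## 1 Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The edges of unknown direction form the *chain components* of the essential graph. Interventions split these components, and the resulting pieces can be studied independently.

Shiragur, Zhang and Uhler [SZU23] made this splitting a goal in itself. They call an intervention set an *$\alpha$-Meek separator* if it leaves no component with more than $\alpha n$ vertices. They find a $1/2$-Meek separator with an expected $O(\log\omega)$ single-vertex interventions, where $\omega$ is the clique number, and use it for targeted causal discovery.

**Separators from Few Experiments.** A single-vertex intervention can do little: on a complete DAG, $m$ of them leave a component of size at least $(n-m)/(m+1)$. However, the definition of a Meek separator also allows experiments with many targets. We therefore ask:

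> *For which $\alpha$ can an $\alpha$-Meek separator be found with $m$ experiments?*

Two versions of this question are easy. If the DAG is known, one experiment orients everything (Section 2.2). If the algorithm is deterministic, a complete graph forces a component of size $n/2^m$. We study the setting of [SZU23], in which the DAG is fixed but unknown and the algorithm is randomized.

**Contributions.**

- For adaptive experiments, each additional experiment roughly *squares* the exponent of the component size. This gives a sharp threshold. With $\log\log\log n-3$ experiments the components can remain larger than any power of $\log n$, while $\lceil\log\log\log n\rceil+6$ experiments reduce them to $O(\log n)$.
- For non-adaptive experiments, we determine the exact exponent for every $m$. The sequence is $2/3,\ 2/7,\ 2/15,\dots$, so each additional experiment only about halves it.

**Organization.** Section 2 gives background and Section 3 states the results. Sections 4 and 5 present the two algorithms, and Section 6 presents the lower bounds. The appendices contain the remaining proofs.

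## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

Logarithms are base 2. For a vertex set $Q$, let $N(Q)$ be the set of its neighbors outside $Q$. In a DAG, $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ are the parents, ancestors and descendants of $v$. Square brackets include $v$ itself. A DAG orders each of its cliques linearly. Its *height* is the largest number of vertices on a directed path.

A DAG is *moral* if every parent set is a clique. A graph has a moral orientation exactly when it is chordal, and then any vertex can be made a source. Chordal graphs are perfect and are closed under edge contraction. See [BP93] for background.

Moral DAGs have the following tree structure (cf. [CS23a]).

**Lemma 1 (Hasse forest).** *Let $D$ be a moral DAG.*

1. *Every non-source $v$ has a last parent $\pi(v)$, and $\mathrm{Pa}(v)\subseteq\mathrm{Pa}[\pi(v)]$. The arcs $\pi(v)\to v$ form a forest with the same ancestor relation as $D$.*
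2. *If $w\in\mathrm{Des}[u]$ is adjacent to $a\notin\mathrm{Des}[u]$, then $a$ is a parent of every vertex on the tree path from $u$ to $w$. In particular, $N(\mathrm{Des}[u])=\mathrm{Pa}(u)$.*
3. *Every connected set $R$ has a vertex $\rho_R$ that is an ancestor in $D[R]$ of all its other vertices.*

The words *child*, *subtree*, *tree path* and *distance* always refer to this forest. Borrowing a term from lexicographic breadth-first search [Cor04], we define
$$\mathrm{slice}(y)=\{v\in\mathrm{Des}[y]:\ \mathrm{Pa}(y)\subseteq\mathrm{Pa}(v)\}.$$
By Lemma 1(2), this is a subtree rooted at $y$.

### 2.2 Interventions and Chain Components

We use the noiseless, causally sufficient model of [SZU23]. The algorithm receives the essential graph $\mathcal E(G)$ of an unknown DAG $G$. An intervention (or experiment) $I\subseteq V$ reveals the direction of each edge it *cuts*, that is, each edge with exactly one end in $I$.

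For an intervention set $\mathcal I$, consider the DAGs that are Markov equivalent to $G$ and agree with it on all cut edges. The graph $\mathcal E_{\mathcal I}(G)$ directs an edge when all these DAGs agree on it. Its chain components are the connected components of its undirected part.

**Proposition 2 (Known facts).**

1. [HB12; CS23a, Theorem 7] *Each chain component induces an undirected chordal graph, and its vertices have the same parents outside it. The DAGs represented by $\mathcal E_{\mathcal I}(G)$ are exactly those obtained by choosing a moral orientation of each component.*
2. [HB14, Lemma 1] *A further intervention $I$ acts on a chain component $C$ as $I\cap C$ acts on the moral DAG $G[C]$.*
3. [Chi95] *Two moral orientations of a graph that differ on $j$ edges are joined by $j$ single-edge reversals, with all intermediate orientations moral.*

By parts 1 and 2 we may delete the arcs of $\mathcal E(G)$. So we assume that $G$ is moral, with known skeleton $H$.

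The *color* of a vertex records which interventions contain it. Thus $m$ interventions amount to a coloring with $2^m$ colors.

**Lemma 3 (Chain components).** *Let $C$ be a chain component of $\mathcal E_{\mathcal I}(G)$, let $r=\rho_C$, and let $P=\mathrm{Pa}(r)$.*

1. *$C$ is a monochromatic subtree rooted at $r$. The parents outside $C$ of each of its vertices are exactly $P$.*
2. *For every component $Q$ of $H-(C\cup P)$, the set $N(Q)$ is a clique. Hence an induced path with both ends in $C\cup P$ stays in $C\cup P$.*
3. *Conversely, let $M$ be a connected monochromatic set whose vertices have the same parents outside $M$. Then $M$ lies in one chain component.*

Part 2 says that $C\cup P$ is convex in the sense of [FJ86]. Part 1 shows that if $G$ is known, intervening on the vertices of even depth orients every edge. Lemmas 1 and 3 are proved in Appendix A.

### 2.3 Related Work

Interventions of unrestricted size have mostly been studied for learning the entire DAG. The deterministic worst case is logarithmic in $n$ [EGS05], and more precisely is $\lceil\log\omega\rceil$ [HB14]. Hu, Li and Vetta [HLV14] showed that the randomized worst case is $\Theta(\log\log n)$. Our adaptive algorithm begins with their idea of destroying large cliques by random interventions. Choo and Shiragur [CS23b] study rounds of adaptivity for learning the entire DAG with bounded-size interventions.

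Our question is also related to colorings with small monochromatic components. For graphs with a fixed excluded minor and $c$ colors, Linial, Matoušek, Sheffet and Tardos [LMST08] prove the upper bound $O(n^{2/(c+1)})$ and give examples that require $\Omega(n^{2/(2c-1)})$. Our non-adaptive bounds use two devices from that area: one color per level of a separator hierarchy, and hard instances built from iterated cones. Their upper bound does not apply here, because essential graphs can contain large cliques.

Combining a random intervention with a separator hierarchy gives an exponent that halves with each experiment. This needs about $\log\log n$ experiments to reach polylogarithmic size. We know of no better earlier bound.

## 3 Results

Let $\sigma_{\rm ad}(n,m)$ be the smallest expected size of the largest chain component that a randomized adaptive algorithm with $m$ interventions can guarantee on all DAGs with at most $n$ vertices. Define $\sigma_{\rm na}(n,m)$ in the same way for non-adaptive algorithms. Dividing by $n$ gives the best expected $\alpha$. All implied constants are absolute.

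**Adaptive Separators.** Our main result determines $\sigma_{\rm ad}$ up to an additive constant in the number of experiments.

**Theorem 4 (Upper bound).** *For $m\ge7$, Algorithm 1 runs in polynomial time and shows that*
$$\sigma_{\rm ad}(n,m)=O\big(n^{1/d}\log n\big),\qquad d=2^{2^{m-6}}.$$
*The size bound holds with probability at least $1-1/n$.*

**Theorem 5 (Lower bound).** *For all $n,m\ge1$,*
$$\sigma_{\rm ad}(n,m)\ge 2^{-3d^3}\,n^{1/d},\qquad d=2^{2^{m}}.$$

Substituting $d\ge\log n$ in the first theorem and $d\le(\log n)^{1/8}$ in the second gives the threshold.

**Corollary 6 (Threshold).** *As $n\to\infty$,*
$$\sigma_{\rm ad}(n,m)=O(\log n)\quad\text{if } m\ge\log\log\log n+6,$$
$$\sigma_{\rm ad}(n,m)\ge2^{(1-o(1))(\log n)^{7/8}}\quad\text{if } m\le\log\log\log n-3.$$

These experiments do not depend on any downstream task, so they can serve as preprocessing. For example, the subset search algorithm of [SZU23] has competitive ratio $O(\log n\cdot\log\omega)$. Run on our components, it has ratio $O(\log\log n\cdot\log\log\log n)$ for any later set of target edges.

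**Non-Adaptive Separators.** Here we obtain the exact exponent.

**Theorem 7 (Non-adaptive bounds).** *For $n\ge2$ and $m\ge1$,*
$$\Omega\big(4^{-m}\,n^{2/(2^{m+1}-1)}\big)\le\sigma_{\rm na}(n,m)\le O\big(n^{2/(2^{m+1}-1)}\log n\big).$$
*Moreover, $\sigma_{\rm na}(n,1)=\Theta(n^{2/3})$. Algorithm 2 attains the upper bounds in polynomial time.*

So without adaptivity, polylogarithmic components require $(1-o(1))\log\log n$ experiments. Adaptivity reduces this number exponentially.

## 4 Algorithm for Adaptive Separators

The algorithm tracks the following structure in place of component size.

**Definition (Layering).** A *layering* of a chordal graph, of *depth* $d$ and *width* $w$, consists of a moral orientation $D_0$ and a map $\ell:V\to\{0,\dots,d-1\}$ such that:

- $\ell$ is nondecreasing along the arcs of $D_0$;
- every connected set on which $\ell$ is constant has at most $w$ vertices.

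The algorithm chooses $D_0$, which need not be the true orientation. Put $L=\lceil2\log n\rceil$.

**Lemma 8 (Initial layering).** *Let $d\ge1$ be an integer, and intervene on a uniformly random subset of $V$. With probability at least $1-1/n$, every chain component has clique number at most $L$ and has a layering of depth $d$ and width $n^{1/d}L$. These layerings can be computed in polynomial time.*

The proof is in Appendix B. Intervening on half of the levels would halve the depth. The next lemma does much better.

**Lemma 9 (Square root).** *Let $H$ be a connected chordal graph with clique number at most $w$ and a given layering of depth $d$ and width $w$. One can compute in polynomial time an intervention $I$ with the following property. For every moral orientation $G$ of $H$, every chain component of $\mathcal E_{\{I\}}(G)$ has a layering of depth $2\lceil\sqrt d\rceil+1$ and width $w$. These layerings can be computed from $\mathcal E_{\{I\}}(G)$ in polynomial time.*

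> **Algorithm 1: Adaptive Meek separator.**
> 1. Intervene on a uniformly random set. Compute layerings of depth $2^{2^{m-6}}$ by Lemma 8, and stop if this fails.
> 2. Repeat $m-4$ times: apply Lemma 9 to each chain component, intervene on the union of the resulting sets, and update the layerings.
> 3. Use three interventions to encode the level of each vertex in binary.

**Proof of Theorem 4.** A depth of at most $9\cdot2^{2^i}$ becomes at most $6\cdot2^{2^{i-1}}+3\le9\cdot2^{2^{i-1}}$ in one iteration. After $m-7$ iterations the depth is therefore at most 36. The last three iterations bring it to at most 13, 9 and 7.

After step 3, each chain component is a connected set of constant level. Its size is at most the width $n^{1/d}L$. Failure in step 1 adds at most 1 to the expectation. ∎

### 4.1 Proof of Lemma 9

Parents, slices and tree paths refer to $D_0$ unless stated otherwise. Let $j=\lceil\sqrt d\rceil$.

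*The intervention.* Define
$$\mathrm{cell}(y)=\{v\in\mathrm{slice}(y):\ \ell(v)<\ell(y)+j\},$$
which is a subtree rooted at $y$. Partition the Hasse tree from the top down. First take the cell of the root. Then take $\mathrm{cell}(y)$ whenever $\pi(y)$ has been assigned and $y$ has not. The cells form a tree. Let $I$ be the union of the cells at even depth in this tree.

The idea is that a chain component can be complicated only in its first cell. Below that cell it consists of cliques, and passing to the next clique costs $j$ levels.

*Setup.* Fix $G$ and a chain component $C$. Let $P$ be its set of outside parents in $G$, and put $W=C\cup P$. We use only three facts from Lemma 3:

- $C$ is monochromatic;
- $P$ is a clique that is completely joined to $C$;
- each component of $H-W$ has a clique neighborhood.

If $P\ne\emptyset$, let $z$ be its last vertex in $D_0$ and put $K=C\cap\mathrm{Pa}(z)$. Every vertex of $C\setminus K$ then has $z$ as a parent. If $P=\emptyset$, put $K=\emptyset$. In both cases $K$ is a clique and no arc goes from $C\setminus K$ to $K$.

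The new layering uses the orientation $D_0[C]$. It has $\ell'=0$ on $K$. We define positive levels separately on each component $C'$ of $H[C\setminus K]$.

Let $r'=\rho_{C'}$. The set $\mathrm{Des}[r']$ contains $C'$ and avoids $P\cup K$. Two consecutive vertices of $W$ on a tree path are adjacent, because any vertices between them lie in one component of $H-W$. Hence $W\cap\mathrm{Des}[r']$ is connected, and so it equals $C'$. For $v\in C'\setminus\{r'\}$, let $\pi'(v)$ be its nearest proper ancestor in $C'$.

Let $\Gamma$ be the cell containing $r'$. Suppose $v\in C'\setminus\Gamma$ lies in the cell with root $y$, and put $b(v)=\pi(y)$. This vertex lies in $\mathrm{Des}[r']$ and has the color opposite to $v$. Hence $b(v)\notin W$. Let $Q(v)$ be the component of $H-W$ that contains it. Since $v\in\mathrm{slice}(y)$, it is adjacent to $b(v)$, so
$$v\in N(Q(v)).\tag{1}$$

**Claim.** *If $u=\pi'(v)\notin\Gamma$, then $Q(v)=Q(u)$ or $\ell(v)\ge\ell(u)+j$.*

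If $u$ and $v$ share a cell, then $b(u)=b(v)$ and we are done. Otherwise let $\beta$ be the first vertex outside the cell of $u$ on the tree path from $u$ to $v$. It is the root of a cell of the opposite color. Both $\beta$ and $b(v)$ are interior vertices of this path, and the interior avoids $W$. Hence $\beta\in Q(v)$.

Suppose first that $v\in\mathrm{slice}(\beta)$. Since $v\notin\mathrm{cell}(\beta)$, we get $\ell(v)\ge\ell(\beta)+j\ge\ell(u)+j$.

Otherwise some $a\in\mathrm{Pa}(\beta)$ is not adjacent to $v$. If $a\in W$, then by (1) the clique $N(Q(v))$ contains both $a$ and $v$, which is impossible. So $a\in Q(v)$. The vertex $\pi(\beta)$ lies in the cell of $u$, so $b(u)$ is one of its parents. Thus $a$ and $b(u)$ both lie in the clique $\mathrm{Pa}[\pi(\beta)]$. This gives $Q(u)=Q(v)$ and proves the claim.

*The new levels.* On $C'\cap\Gamma$, shift $\ell$ so that it takes values in $\{1,\dots,j\}$. For $v\in C'\setminus\Gamma$ with $u=\pi'(v)$, put
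$$\ell'(v)=\begin{cases}j+1&\text{if }u\in\Gamma,\\ \ell'(u)&\text{if }u\notin\Gamma\text{ and }Q(v)=Q(u),\\ \ell'(u)+1&\text{otherwise.}\end{cases}$$
This map is nondecreasing along tree paths, and hence along arcs. By the claim,
$$\ell'\le j+1+\lfloor(d-1)/j\rfloor\le2j.$$

Finally, consider a connected set on which $\ell'$ is constant.

- At level 0 it lies in the clique $K$.
- At a level in $\{1,\dots,j\}$, the old map $\ell$ is constant on it.
- At a level above $j$, the two ends of each of its arcs have the same $Q$. So $Q$ is constant on it, and by (1) it is a clique.

In every case it has at most $w$ vertices. The construction uses only $C$, $P$ and the old layering, so it takes polynomial time. ∎

## 5 Algorithm for Non-Adaptive Separators

We use a standard form of the separator theorem for chordal graphs (cf. [GRE84]).

**Lemma 10 (Clique separators).** *In a chordal graph with $n$ vertices and for any $b\ge1$, one can find in polynomial time at most $n/b$ disjoint cliques whose removal leaves components of size at most $b$.*

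We also use the bound of Duchet and Meyniel [DM82]. A connected graph with independence number $t$ has a connected dominating set of size less than $2t$, and a greedy procedure finds one.

Put $c=2^m$ and $s=\max\{4,n^{2/(2c-1)}\}$, so that $n\le s^{c-1/2}$. Once $s=4$, further interventions are not needed. We may therefore assume $c=O(\log n)$.

> **Algorithm 2: Non-adaptive Meek separator.**
> 1. Remove a union $X$ of at most $\sqrt s$ cliques, leaving components of size at most $s^{c-1}$. These are the *regions of rank* $c-1$.
> 2. For $i=c-1,\dots,2$ and each region $R$ of rank $i$:
>    - Remove a union $X_R$ of $t_R\le|R|/s^{i-1}\le s$ cliques, leaving components of size at most $s^{i-1}$. These are the *subregions* of $R$, and they have rank $i-1$.
>    - Call $R$ *large* if $X_R\neq\emptyset$. Regions of rank 1 are never large.
>    - Let $M_R$ consist of a connected dominating set of each component of $H[X_R]$, with $|M_R|\le2t_R$.
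> 3. For $x\in X$, let $\deg(x)$ count the large regions of rank $c-1$ adjacent to $x$. Put $h(x)=\max\{1,\deg(x)/s\}$. Independently, $x$ *defects* with probability $1/(\sqrt s\,h(x))$. Give it color $c-1$ if it defects, and color $c$ otherwise.
> 4. For each large region $R$ of rank $i$:
>    - Put $p_R=t_R/(2s)$. If $i=c-1$, replace $p_R$ by the maximum of this value and $1/(2h(x))$ over all defecting $x\in N(R)$.
>    - Independently, each vertex of $X_R\setminus M_R$ defects with probability $p_R$. Give the defectors color $i+1$ and the rest of $X_R$ color $i$.
> 5. Give color 1 to the regions of rank 1. Encode the $c$ colors by $m$ interventions.

**Proof Sketch.** Each rank gains a factor $s$ and uses one color. Large cliques must also be broken, and defectors do this by borrowing the color of the rank above. The sets $M_R$ ensure that a component entering $R$ through defectors meets it only in a clique.

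The top set $X$ has no rank above it and must borrow from below. This is costlier, so it gains only $\sqrt s$. That loss is the term $-1/2$ in $n\le s^{c-1/2}$. Appendix C gives the full proof.

## 6 Lower Bounds

In both bounds we fix a chordal graph and draw a random moral orientation of it. By averaging, it suffices to consider deterministic algorithms. The non-adaptive bound is proved in Appendix E. Here we treat the adaptive one.

Let $d=2^{2^m}$. We may assume $n^{1/d}>2^{3d^3}$, since otherwise Theorem 5 is trivial. Put
$$\Delta_0=\lfloor n^{1/d}/d\rfloor,\qquad B=d\Delta_0,\qquad\lambda=\frac1{2^{d+3}B},\qquad\theta_0=\lambda\Delta_0.$$
Then $1/\lambda\ge n^{1/d}$ and $2^{-3d}\le\theta_0\le1/16$.

**The Distribution.** Given a moral DAG $D_0$, its *Mallows law* (after [Mal57]) draws a moral orientation $G$ of its skeleton with probability proportional to $\lambda^{\mathrm{rev}(G)}$. Here $\mathrm{rev}(G)$ counts the edges on which $G$ and $D_0$ differ.

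This weight is a product over edges. So by Proposition 2(1), conditional on $\mathcal E_{\mathcal I}(G)$, the orientation of a chain component $C$ follows the Mallows law of $D_0[C]$.

**The Instances.** A *$(k,\Delta)$-tree* in $D_0$ is a subtree $T$, with some root $y$, that has two properties:

- All its leaves are at distance $k-1$ from $y$.
- For each non-leaf $v$ and each prefix $S$ of the ordered clique $\mathrm{Pa}(v)$ with $S\supseteq\mathrm{Pa}(y)$, exactly $\Delta$ children of $v$ in $T$ have parent set $S\cup\{v\}$. We say that they have *type* $S$. The vertex $v$ has no other children in $T$.

A connected moral DAG is *$(k,\theta)$-hard* if it has height at most $d$, at most $B$ children per vertex, and a $(k,\lceil\theta/\lambda\rceil)$-tree rooted at its source.

The next lemma is a vertex-Ramsey statement in the spirit of [Fol70], but for a random orientation. It shows that the square root in Lemma 9 is the right rate.

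**Lemma 11 (Hardness survives).** *Let $k\ge2$, $\theta\le1/16$ and $\theta^{2k}/\lambda\ge4\ln(2d)$. Let $D_0$ be $(k^2,\theta)$-hard. For every two-coloring of its vertices there is a monochromatic set $X$ with the following property.*

*Draw $G$ from the Mallows law and intervene separately on every vertex outside $X$. With probability at least $2^{-d}\theta^{2k-1}$, some resulting chain component $C\subseteq X$ is such that $D_0[C]$ is $(k,\theta^{2k})$-hard.*

The proof is in Appendix D.

**Proof of Theorem 5.** Let $D_0$ consist of a single $(d,\Delta_0)$-tree, built from the root down. It is $(d,\theta_0)$-hard and has at most $B^d\le n$ vertices. Draw $G$ from its Mallows law.

Put $k_i=2^{2^{m-i}}$ and $\theta_i=\theta_{i-1}^{2k_i}$. Since $\prod_{i=1}^m2k_i=(d\log d)/2$, we have $\theta_m\ge2^{-d^3}$. Hence $\theta_i/\lambda\ge2^{2d^3}$ for all $i\le m$, and Lemma 11 applies in every round.

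Before round $i$ we hold a $(k_{i-1},\theta_{i-1})$-hard component $C_{i-1}$, starting from $C_0=V$. Apply Lemma 11 to it, with the coloring given by the algorithm's $i$th intervention. Reveal every edge that has an end outside the resulting set $X$. This includes every edge the algorithm has cut.

With probability at least $2^{-d}\theta_i/\theta_{i-1}$ there is a $(k_i,\theta_i)$-hard component $C_i$. Its choice, like the rest of the history, depends only on revealed edges. So given the history, $G[C_i]$ again follows the Mallows law.

At the end, $C_m$ has more than $\theta_m/\lambda$ vertices and lies inside one chain component of the algorithm's essential graph. The expected size of the largest component is therefore at least
$$2^{-dm}\cdot\frac{\theta_m}{\theta_0}\cdot\frac{\theta_m}{\lambda}\ \ge\ 2^{-3d^3}n^{1/d}.\qquad∎$$

## 7 Discussion

Splitting an essential graph into logarithmic pieces takes exponentially fewer experiments than orienting it. The saving depends on adaptivity. After each experiment, the convexity of the observed components supplies a much shallower layering, and the next experiment is designed from that layering.

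**Limitations and Future Work.** We assume causal sufficiency and noiseless outcomes, and we count experiments regardless of their size. We do not determine the exact adaptive exponent for any $m\ge2$. In particular, our bounds show that adaptivity improves the exponent for every fixed $m\ge10$, but they leave $2\le m\le9$ open. We also do not know whether a logarithmic factor is needed in Theorem 7 for fixed $m\ge2$.

## References

[BP93] J. Blair and B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.

[Chi95] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[Cor04] D. Corneil. Lexicographic breadth first search: a survey. *WG*, 2004.

[CS23a] D. Choo and K. Shiragur. Subset verification and search algorithms for causal DAGs. arXiv:2301.03180, 2023.

[CS23b] D. Choo and K. Shiragur. Adaptivity complexity for causal graph discovery. arXiv:2306.05781, 2023.

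[DM82] P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics* 13, 1982.

[EGS05] F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

[FJ86] M. Farber and R. Jamison. Convexity in graphs and hypergraphs. *SIAM J. Algebraic Discrete Methods* 7, 1986.

[Fol70] J. Folkman. Graphs with monochromatic complete subgraphs in every edge coloring. *SIAM J. Applied Mathematics* 18, 1970.

[GRE84] J. Gilbert, D. Rose and A. Edenbrandt. A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5, 1984.

[HB12] A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR* 13, 2012.

[HB14] A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *Int. J. Approximate Reasoning* 55, 2014.

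[HLV14] H. Hu, Z. Li and A. Vetta. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.

[LMST08] N. Linial, J. Matoušek, O. Sheffet and G. Tardos. Graph colouring with no large monochromatic components. *Combinatorics, Probability and Computing* 17, 2008.

[Mal57] C. Mallows. Non-null ranking models I. *Biometrika* 44, 1957.

[SZU23] K. Shiragur, J. Zhang and C. Uhler. Meek separators and their applications in targeted causal discovery. arXiv:2310.20075, 2023.

## A Remaining Proofs for Preliminaries

**Proof of Lemma 1.** (1) The clique $\mathrm{Pa}(v)$ has a last vertex $\pi(v)$, and all its other vertices point to $\pi(v)$. Hence $\mathrm{Anc}(v)=\mathrm{Anc}[\pi(v)]$.

(2) The edge must be directed $a\to w$. If $w\ne u$, then $a\ne\pi(w)$, so $a\to\pi(w)$ by (1). Repeat up to $u$.

(3) The DAG $D[R]$ is moral, and each of its edges lies within one tree of its Hasse forest. Since $R$ is connected, there is only one tree. ∎

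**Proof of Lemma 3.** (1) Undirected edges are not cut, so $C$ is monochromatic. By Proposition 2(1), every vertex of $C$ has the same outside parents as $r$. Let $v\in C\setminus\{r\}$. Then $\pi(v)\in\mathrm{Des}[r]$, so $\pi(v)\notin P$, and therefore $\pi(v)\in C$.

(2) We have $N(\mathrm{Des}[r])=P$. So either $Q$ avoids $\mathrm{Des}[r]$ and $N(Q)\subseteq P$, or $Q$ is a subtree $\mathrm{Des}[u]$ hanging from $C$ and $N(Q)=\mathrm{Pa}(u)$. A path that leaves $C\cup P$ and returns therefore has a chord.

(3) The common outside parents form the clique $\mathrm{Pa}(\rho_M)$. They are ancestors of all of $M$, so no directed path leaves $M$ and returns. Replacing $G[M]$ by any moral orientation of $H[M]$ thus gives a moral DAG and changes no cut edge. Any vertex of $M$ can be made its source, so all edges of $H[M]$ are undirected. ∎

## B Remaining Proofs for Adaptive Separators

**Proof of Lemma 8.** The Hasse forest of $G$ has at most $n$ descending paths with $L+1$ vertices. Each is monochromatic with probability $2^{-L}\le n^{-2}$. Suppose none is. By Lemma 3(1), each chain component then has a moral orientation of height at most $L$, and so has clique number at most $L$.

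We find such an orientation by dynamic programming within the component. Let $Q$ be a connected set for which $N(Q)$ is a clique. Let $\mathrm{ht}(Q)$ be the least height of an orientation of $Q$ that stays moral when all edges from $N(Q)$ are directed into $Q$. By Lemma 1(2), the source of $Q$ must be adjacent to all of $N(Q)$. Therefore
$$\mathrm{ht}(Q)=1+\min_{v\in Q:\ N(Q)\subseteq N(v)}\ \max_{Q'\text{ a component of }Q-v}\mathrm{ht}(Q'),$$
where an empty maximum is 0. Each state is a component left by deleting a clique. There are at most $n2^L=O(n^3)$ cliques, so the computation takes polynomial time.

Let $D_0$ be the resulting orientation. With $s=n^{1/d}$, put
$$\ell(v)=\min\big\{d-1,\ \lfloor\log_s(n/|\mathrm{Des}[v]|)\rfloor\big\}.$$
This is nondecreasing along arcs. A connected set of constant level with source $v$ lies in the subtree formed by $v$ and its descendants of the same level. The leaves of this subtree have disjoint descendant sets, each of size at least $|\mathrm{Des}[v]|/s$. So the subtree has at most $s$ leaves and at most $sL$ vertices. ∎

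## C Remaining Proofs for Non-Adaptive Separators

**Proof of Lemma 10.** Fix a moral orientation. Take a deepest vertex $v$ with $|\mathrm{Des}[v]|>b$ and select the clique $\mathrm{Pa}[v]$. This clique cuts off the subtrees of the children of $v$, each of size at most $b$. Delete $\mathrm{Des}[v]$ and repeat. Each step deletes more than $b$ vertices. Finally, shrink the selected cliques to make them disjoint. ∎

In the rest of this appendix, all orders refer to the true DAG $G$.

**Lemma 12 (Runs).** *Consider $t$ disjoint cliques whose vertices independently avoid color $i$, each with probability at least $p$. With probability at least $1-n^{-3}$, every chain component of color $i$ has $O((t+\log n)/p)$ vertices in these cliques.*

**Proof.** A component with source $r$ meets a clique $K$ in an initial segment of $K\cap\mathrm{Des}[r]$. Fix $r$ and scan these ordered sets, moving to the next set at the first vertex whose color is not $i$.

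If we scan more than $\lceil(2t+32\ln n)/p\rceil$ vertices, then that many trials produced at most $t$ vertices of another color. By the Chernoff bound, this has probability at most $n^{-4}$. Take a union bound over $r$. ∎

**Proof of the upper bounds in Theorem 7.** Let $C$ be a chain component with source $r$, and let $P=\mathrm{Pa}(r)$. Distinct regions of equal rank are non-adjacent. So at most one region of each rank meets the clique $\mathrm{Pa}[r]$.

Say that $C$ *enters* a region $R$ if $R$ meets $C$ and avoids $\mathrm{Pa}[r]$. In that case Lemma 1(2) gives $R\subseteq\mathrm{Des}(r)$. Since $C$ is a subtree, it contains $\rho_R$ and $\pi(\rho_R)$.

*Entering through defectors.* For a large region $R$, let $J_R$ be the set of vertices that lie in $X_R\setminus M_R$ together with all their ancestors in $G[R]$. This set is not random.

We claim that $J_R$ is a clique. If it is nonempty, it is a subtree of the Hasse tree of $G[R]$ that contains the root. By Lemma 1(2), each component of $H[R]-J_R$ then has a clique neighborhood in $H[R]$. Also, $J_R$ is connected, so a connected subset of $M_R$ dominates it. That subset lies in one such component, which proves the claim.

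Let $Y_R$ be the length of the initial run of defectors in $J_R$. Put $Y_R=p_R=0$ if $R$ is not large. If $R$ has rank $i$ and a component $C$ of color $i+1$ enters it, then $|C\cap R|\le Y_R$.

Given the colors on $X$, the variables $Y_R$ are independent and $\Pr[Y_R\ge j]\le p_R^{\,j}$. Since $p_R\le1/2$, we get $\mathbb E Y_R\le2p_R$ and $\mathbb E(3/2)^{Y_R}\le e^{2p_R}$. So for any family of regions determined by the colors on $X$, with probability at least $1-n^{-3}$,
$$\sum_RY_R=O\Big(\sum_Rp_R+\log n\Big).\tag{2}$$

We apply (2) and Lemma 12 to $O(n)$ families in total. Failures add $O(1)$ to the expected size, so we assume there are none.

*Colors $i\le c-1$ inside one region.* Let $C$ have color $i$ and let $R$ have rank $i$. If $i=1$, then $|R|\le s$. If $i\ge2$, then $C\cap R$ consists of:

- at most $2s$ vertices of $M_R$;
- $O((t_R+\log n)/p_R)=O(s\log n)$ other vertices of $X_R$, if $R$ is large;
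- $O(s+\log n)$ defectors in the subregion that meets $\mathrm{Pa}[r]$, by Lemma 12 with $p=1/2$;
- $O(s+\log n)$ defectors in entered subregions, by (2), since $\sum p_{R'}\le s/2$ over the subregions $R'$ of $R$.

Hence $|C\cap R|=O(s\log n)$. A component of color $i\le c-2$ lies within one region of rank $i$, so these colors are done.

*Color $c-1$.* By Lemma 12, $|C\cap X|=O(\sqrt s+\log n)$. The region of rank $c-1$ that meets $\mathrm{Pa}[r]$ was just treated.

If $C$ enters a region $R$ of rank $c-1$, then $x_R=\pi(\rho_R)$ lies in $C\cap X$, so it defects. Moreover $|C\cap R|\le Z_R$, where $Z_R$ is defined as follows. For $c=2$, put $Z_R=|R|$. For $c\ge4$, let $Z_R$ be the sum of three terms: $|M_R|$, the lengths of the initial runs of color $c-1$ in the cliques of $X_R\setminus M_R$, and $\sum Y_{R'}$ over the subregions of $R$.

For $c\ge4$, conditional on $x_R$ defecting, the mean of $Z_R$ is at most
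$$2t_R+2h(x_R)\,t_R+\frac{|R|}{s^{c-2}}\ \le\ \frac{5h(x_R)|R|}{s^{c-2}}.$$
The final bound also holds for $c=2$. Summing over the regions for which $x_R$ exists gives
$$\mathbb E\sum_R\mathbf 1[x_R\text{ defects}]\,Z_R\le\frac{5n}{s^{c-3/2}}\le5s.$$
This one sum bounds the contribution of entered regions for all components at once.

*Color $c$ inside $X$.* There are at most $\sum t_R\le s^{3/2}$ large regions of rank $c-1$, so $h\le\sqrt s$. Split $X$ into the classes $2^j\le h(x)<2^{j+1}$. Class 0 is covered by $\sqrt s$ cliques.

Let $A$ be an independent set in a class $j\ge1$. Contract each large region of rank $c-1$ to a vertex. These vertices and $A$ induce a bipartite chordal graph, which is a forest. Counting its edges gives $2^js|A|\le|A|+s^{3/2}$, so $|A|\le2\sqrt s/2^j$. By perfection, that many cliques cover the class.

Lemma 12 now gives
$$|C\cap X|=\sum_{0\le j\le\log\sqrt s}O\big(s+2^j\sqrt s\log n\big)=O(s\log n).$$

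*Color $c$ outside $X$.* These vertices are defectors in large regions of rank $c-1$. The region that meets $\mathrm{Pa}[r]$ contributes $O(s+\log n)$.

Let $\mathcal R(r)$ be the family of large regions $R$ of this rank such that $P\subseteq N(R)$ and every defector in $N(R)$ lies in $P$. It depends only on $r$ and the colors on $X$.

Suppose $P\cap X$ contains a defector, and let $x$ be one with the least $h(x)$. Then $|\mathcal R(r)|\le\deg(x)\le s\,h(x)$. Each member of $\mathcal R(r)$ has $p_R\le t_R/(2s)+1/(2h(x))$. If there is no such defector, each member has $p_R=t_R/(2s)$. In both cases $\sum_{\mathcal R(r)}p_R\le s$. By (2), these regions contribute $O(s+\log n)$.

Any other large region $R$ that $C$ enters has $P\subseteq N(R)$, because $\rho_R\in C$. So it has a defecting neighbor $x\notin P$. This $x$ has color $c-1$, so it lies in a component $Q$ of $H-(C\cup P)$. A path from $x$ through $R$ to $\rho_R$ shows that $R$ meets the clique $N(Q)$.

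Thus each $Q$ accounts for at most one such region. At most $\sqrt s$ components $Q$ meet $X$. By (2), each of these regions contributes $Y_R=O(\log n)$.

This proves the bound $O(s\log n)$. For $c=2$ there are no large regions and only class 0 occurs. The estimates then total $O(s+\sqrt s\log n)=O(n^{2/3})$. ∎

## D Remaining Proofs for the Adaptive Lower Bound

Let $D_0$ be a connected moral DAG with height at most $d$ and at most $B$ children per vertex. All tree notions refer to $D_0$ unless stated otherwise.

Call $y$ *closed* in $G$ if no edge between $\mathrm{Pa}(y)$ and $\mathrm{Des}[y]$ is reversed. Consider the orientations of $\mathrm{Des}[y]$ that are moral together with the arcs from $\mathrm{Pa}(y)$. Let $Z(y)$ be their total weight, and let $\mu_y$ be the corresponding law.

No arc leaves the subtree of a closed vertex. So, conditional on some incomparable vertices being closed, their subtrees have the laws $\mu_y$, independently of each other and of the rest.

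**Lemma 13 (Closed vertices).** *For every $y$, with products over the children $u$ of $y$,*
$$\prod_uZ(u)\le Z(y)\le2\prod_uZ(u).$$
*Consequently, every vertex is closed with probability at least $2^{-d}$.*

**Proof.** We first show that any moral orientation $G$ has at most $\mathrm{rev}(G)$ non-closed vertices. Pass from $D_0$ to $G$ by the reversals of Proposition 2(3). Reversing $a\to w$ can affect only vertices after $a$ on the tree path from $a$ to $w$.

Suppose two of these vertices are closed just before the reversal, with $u$ above $u'$. Put $b=\pi(u')\in\mathrm{Des}[u]$. By Lemma 1(2), $a$ is adjacent to $b$, and the current direction is $a\to b$ because $u$ is closed. Since $u'$ is closed, $b$ is the current source of $\{b\}\cup\mathrm{Des}[u']$. So there is a directed path from $b$ to $w$, and the reversal would create a cycle. Hence each reversal creates at most one non-closed vertex.

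The lower bound on $Z(y)$ counts the orientations in which all children of $y$ are closed.

For the upper bound, take an orientation counted by $Z(y)$. Let $U$ be the largest subtree rooted at $y$ whose other vertices are all non-closed, and write $|U|=i+1$. The subtrees hanging from $U$ have closed roots. So the vertices of $U\setminus\{y\}$ are still non-closed in the orientation induced on $U$, and at least $i$ edges inside $U$ are reversed.

A depth-first encoding shows that there are at most $(4B)^i$ choices of $U$. Each has at most $di$ edges, and so at most $2^{di}$ orientations. By the lower bound, applied repeatedly, the hanging subtrees have total weight at most $\prod_uZ(u)$. Therefore
$$\frac{Z(y)}{\prod_uZ(u)}\le\sum_{i\ge0}(4B\,2^d\lambda)^i=2.$$

Finally, the source is always closed, and a child of a closed vertex is closed with conditional probability at least $1/2$. ∎

**Lemma 14 (Moving the source).** *Let $y=y_0,\dots,y_j=\tau$ be a tree path in a $(k,\Delta)$-tree rooted at $y$. There is an event $E(y,\tau)$ of $\mu_y$-probability at least $\lambda^j2^{-(j+1)}$ with the following properties. On this event, $\tau$ is the source of $G[\mathrm{Des}[y]]$ and its parent set in $G$ is $\mathrm{Pa}(y)$. Conditional on it, the children $u$ of $\tau$ are closed and their subtrees are independent with laws $\mu_u$.*

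**Proof.** Restricted to the path, each parent set consists of the previous vertex and a prefix of that vertex's parent set. The same holds for the subpath $y_1,\dots,y_j$. We show by induction that the graph induced by any such path has a moral orientation with source $\tau$ and exactly $j$ reversed edges.

Orient $y_1,\dots,y_j$ by induction. The neighbors of $y_0$ on the path are $y_1,\dots,y_i$ for some $i$. If $i<j$, the prefix rule makes $y_i$ the only parent of $y_{i+1}$ on the path. Then $y_i$ separates the earlier vertices of the path from the later ones.

Whether or not $i<j$, the vertices $y_1,\dots,y_{i-1}$ are therefore descendants of $y_i$ in the new orientation, and their parents lie in $\{y_1,\dots,y_i\}$. Direct $y_i\to y_0$ and $y_0\to y_1,\dots,y_{i-1}$. The result is acyclic and moral, and it has one more reversed edge.

Let $E(y,\tau)$ be the event that the path has this orientation and all subtrees hanging from it have closed roots. The path is completely joined to $\mathrm{Pa}(y)$, so these orientations are moral. Their total weight is $\lambda^j\prod Z(u)$, over the hanging roots $u$. Applying Lemma 13 at each vertex of the path gives $Z(y)\le2^{j+1}\prod Z(u)$. ∎

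**Proof of Lemma 11.** Call the colors red and blue. Put
$$\Delta=\lceil\theta/\lambda\rceil,\qquad\Delta'=\lceil\theta^{2k}/\lambda\rceil,\qquad\eta=4\theta^{2k-1}.$$
Let $T$ be the given $(k^2,\Delta)$-tree. For $y\in T$ at distance at most $k^2-k$ from the root, $T_y=T\cap\mathrm{slice}(y)$ is a $(k',\Delta)$-tree rooted at $y$, for some $k'\ge k$.

Let $F(y)$ be the set of $\tau\in T_y$ at distance less than $k$ from $y$ such that $\tau$ is the only red vertex on the path from $y$ to $\tau$. The *mass* of $y$ is $\sum_{\tau\in F(y)}\Delta^{-\mathrm{dist}(y,\tau)}$.

*Choosing $X$.* If every such $y$ has mass at least $2^{-k}$, let $X$ be the red set and let $y^*$ be the root of $T$.

Otherwise choose $y^*$ of smaller mass. Let $v\in T_{y^*}$ be at distance $j<k$ from $y^*$, and suppose that all its proper ancestors in $T_{y^*}$ are blue. Call $v$ *light* if
$$f(v):=\sum_{\tau\in F(y^*)\cap\mathrm{Des}[v]}\Delta^{-\mathrm{dist}(v,\tau)}<2^{j-k}.$$
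The vertex $y^*$ is light. A light vertex is blue, since otherwise $f(v)=1$. If $j<k-1$, the values of $f$ at its children sum to $\Delta f(v)$, so fewer than $\Delta/2$ of them fail to be light.

Hence there is a blue $(k,\lceil\Delta/2\rceil)$-tree rooted at $y^*$. In this second case, replace $T$ by this tree, let $X$ be its vertex set, and redefine $F(y)=\{y\}$.

In both cases put $P=\mathrm{Pa}(y^*)$. We now have $X\subseteq\mathrm{Des}[y^*]$ and $F(y)\subseteq X$. Every mass is at least $2^{-k}$. Each non-leaf of $T$ has at least $\Delta/2$ children of each type containing $P$.

*Success.* Call a closed vertex $y$ *1-successful* if $E(y,\tau)$ holds for some $\tau\in F(y)$. For $i\ge2$, call it *$i$-successful* if in addition this $\tau$ has at least $\Delta'$ children in $T$ of type $S$ that are $(i-1)$-successful, for every prefix $S$ of $\mathrm{Pa}(y)$ that contains $P$. These sets $S$ are also prefixes of $\mathrm{Pa}(\tau)$.

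We use this notion for $y$ at distance at most $(k-i)k$ from $y^*$ in the first case, and at distance $k-i$ in the second.

We claim that $\mu_y(i\text{-successful})\ge\eta$. The events $E(y,\tau)$ are disjoint. By Lemma 14, one of them holds with probability at least
$$\sum_{\tau\in F(y)}\lambda^{\mathrm{dist}(y,\tau)}\,2^{-k}\ \ge\ 4^{-k}\theta^{k-1}\ \ge\ 2\eta.$$

Condition on one of these events. By induction, the children of $\tau$ succeed independently, each with probability at least $\eta$. By the Chernoff bound, a given type has fewer than $\eta\Delta/4$ successes with probability at most $e^{-\eta\Delta/16}\le1/(2d)$. There are at most $d$ types, and $\eta\Delta/4\ge\theta^{2k}/\lambda$. This proves the claim.

By Lemma 13, $y^*$ is closed and $k$-successful with probability at least $2^{-d}\eta$. Assume this happens.

*The surviving tree.* Unfold the definition of success, keeping exactly $\Delta'$ successful children of each required type. Let $M\subseteq X$ be the set of the vertices $\tau$ that occur.

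The vertex $\tau$ chosen for $y$ has parent set $\mathrm{Pa}(y)$ in $G$. By induction from the top, $P\subseteq\mathrm{Pa}(y)\subseteq P\cup M$. So $M$ is connected, and all its vertices have outside parents $P$. By Lemma 3(3), $M$ lies in a chain component $C\subseteq X$. The outside parents of $C$ are $P$, because the first vertex of $M$ has parent set $P$ and $P\cap X=\emptyset$.

The path from $y$ to $\tau$ meets $X$ only in $\tau$. So the parent set of $\tau$ in $D_0[C]$ is $\mathrm{Pa}(y)\setminus P$. Thus $M$ is a $(k,\Delta')$-tree rooted at the source of $D_0[C]$.

*Height and degree.* Clearly $D_0[C]$ has height at most $d$. Let $u\ne u'$ be children of $v$ in the Hasse tree of $D_0[C]$. Suppose both lie in $\mathrm{Des}[z]$ for a single child $z$ of $v$ in $D_0$.

A shortest path from $u$ to $u'$ inside $\mathrm{Des}[z]$ is induced and avoids $P$. By Lemma 3(2), it lies in $C$. By Lemma 1(2) applied to $D_0[C]$, it contains a parent of $u$ in $D_0[C]$. Such a parent lies in $\mathrm{Anc}[v]$, which is disjoint from $\mathrm{Des}[z]$. This is a contradiction.

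So $v$ has at most $B$ children in $D_0[C]$, and $D_0[C]$ is $(k,\theta^{2k})$-hard. ∎

## E Remaining Proofs for the Non-Adaptive Lower Bound

**Proof of the lower bound in Theorem 7.** Put $c=2^m$, $k=\lfloor(n/4)^{1/(2c-1)}\rfloor$ and $\Delta=k^2$. The bound is trivial if $k<2$, so assume $k\ge2$.

Build a rooted tree of *nodes* with levels $0,\dots,c$:

- The root holds one vertex $a$.
- Its $k$ children hold sets $K_1,\dots,K_k$ of $k$ vertices each.
- Every node at levels $1,\dots,c-1$ has $\Delta$ children, each holding one vertex.

Join two vertices when their nodes are equal or comparable. The graph has at most $1+k^2+2k\Delta^{c-1}\le n$ vertices, and ordering it from the top down gives a moral orientation.

Let $v$ be a node at a level in $\{1,\dots,c-1\}$, and let $x$ be a vertex in $v$ or above it. To *plant a star* at $(x,v)$, reorder the clique of vertices in or above $v$ so that $x$ comes last. The orientation stays moral.

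Let $\varphi(x,v)$ be the fraction of children of $v$ that have the color of $x$. By Lemma 3(3), these children lie in the chain component of $x$. That component therefore has more than $\Delta\varphi(x,v)$ vertices. Stars with $x\ne a$ can be planted in all $k$ branches at once.

Fix any $c$-coloring, and take a uniformly random root-to-leaf path $a,v_1,v_2,\dots,v_c$, where $v_1$ is one of the $K_i$. At least one of the following holds:

1. Two of $a,v_2,\dots,v_c$ share a color.
2. The color of some $v_j$ with $j\ge2$ occurs in $v_1$.
3. The set $v_1\cup\{a\}$ is monochromatic.

Indeed, if the first two fail, then $v_2,\dots,v_c$ use $c-1$ colors and only one color remains. So one of the three events has probability at least $1/3$. For each event we give a random orientation that does not depend on the coloring.

*Event 1.* Choose a random path, a uniform $j\in\{2,\dots,c\}$, and a uniform $x\in\{a,v_2,\dots,v_{j-1}\}$. Plant a star at $(x,v_{j-1})$. The mean of $\varphi$ is the probability that $x$ and $v_j$ share a color, which is at least $1/(3c^2)$.

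*Event 2.* Independently in each branch $i$, choose a random path through $K_i$, a uniform $j\in\{2,\dots,c\}$, and a uniform $x_i\in K_i$. Plant a star at $(x_i,v_{j-1})$.

Put $g_i=\max_{x\in K_i}\varphi(x,v_{j-1})$. This is at least $1/c$ times the fraction of children of $v_{j-1}$ whose color occurs in $K_i$. So the average of $\mathbb Eg_i$ over the branches is at least $1/(3c^2)$.

Call branch $i$ *lucky* if $x_i$ is the first maximizer in a fixed order. Branches are lucky with probability $1/k$, independently of each other and of the $g_i$. With probability at least $1/2$ some branch is lucky, and a random lucky branch is then uniform among all branches. So the expected largest component has size at least $\Delta/(6c^2)$.

*Event 3.* Use the top-down orientation. At least $k/3$ of the cliques $K_i$ have the color of $a$ throughout. By Lemma 3(3), they lie with $a$ in one component, which has size at least $\Delta/3$.

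Under the uniform mixture of these three distributions, every coloring leaves an expected largest component of size at least
$$\frac{\Delta}{18c^2}=\Omega\big(4^{-m}\,n^{2/(2^{m+1}-1)}\big).\qquad∎$$
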